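# HRM: Active Learning That Meets the Counting Bound on Every Hypergraph

Claude

*Autonomous unpublished manuscript*

## Abstract

We present HRM, a polynomial-time active learning algorithm that chooses its queries from randomly perturbed minimum cuts. Given a labeled node in each component of the unknown labeling, it recovers the cut set $C$ with $O(|C|+\mathrm{OPT}(3|C|))$ queries. Here $\mathrm{OPT}(K)$ is the query complexity of the best algorithm, efficient or not, designed for the same hypergraph and for cuts of size at most $K$. The hidden constant does not depend on the hypergraph, the hyperedge sizes or the number of classes, and the same bound holds with boundary size in place of cut size. When the initial labels are counted, the additive term is itself necessary on every graph (for boundary size) and on every hypergraph of bounded degree. Dasarathy, Nowak and Zhu asked whether their algorithm $S^2$ is near optimal on each fixed graph. We show that $S^2$ and its hypergraph version $HS^2$ can lose a factor $\Omega(\log n)$, which HRM avoids.

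## 1 Introduction

An active learner chooses which data points to have labeled and infers the remaining labels from the answers. In graph-based active learning the points are the nodes of a known graph, and one expects few edges to join different classes. Hypergraphs extend the model to relations among more than two points.

One line of work selects all queries in advance so as to minimize an error bound [9, 10]. On trees this can be done optimally up to constants [3]. A second line, continued here, queries adaptively and locates the cut exactly. Afshani et al. [1] use binary search along paths. The $S^2$ algorithm of Dasarathy, Nowak and Zhu [6] always bisects the shortest path between differently labeled nodes.

Chien, Zhou and Li [4] extended $S^2$ to hypergraphs, to $k$ classes and to pairwise oracles. After an initial random sample, the bound for their algorithm $HS^2$ is
$$O\big(m\log n+\min(|C|,|\partial C|)(1+\log\kappa)\big).$$
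Here $C$ is the cut set, $\partial C$ is its set of nodes, $m$ is the number of cut components, and $\kappa$ measures how far apart the cut hyperedges lie.

Bounds of this kind have been matched only on particular graphs. The best possible cost per cut hyperedge lies between a constant and $\log n$ in typical examples, and it depends on the hypergraph. Dasarathy et al. therefore asked whether $S^2$ is near optimal when the graph is fixed [6, Remark 5 after Theorem 1].

The natural lower bound on a fixed hypergraph is the logarithm of the number of candidate cuts. Generalized binary search [17] approaches such bounds by counting candidates, which is hard here. Even counting minimum $s$–$t$ cuts is #P-complete [18]. Approximating their number is as hard as #BIS [7, 18], for which the known algorithms take superpolynomial time [13].

We reach the counting bound without counting, by a scheme called HRM (hypergraph randomized mincuts). The contributions are as follows.

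- First, we introduce the *separator entropy* $\Lambda(K)$ of a hypergraph and prove that HRM uses $O(|C|+\Lambda(3|C|))$ queries. A parallel bound holds for $|\partial C|$.
- Second, we prove lower bounds on the same hypergraph. They match the entropy term always, and match the additive term on all graphs and all hypergraphs of bounded degree.
- Third, we give graphs of maximum degree four on which $S^2$ and $HS^2$ use $\Omega(\log n)$ times as many queries as HRM.

Several ingredients are borrowed. Blum et al. [2] used minimum cuts under random weights for label prediction, and query selection by a vote goes back to [19]. Our control of ties adapts the threshold argument of the isolation lemma [16] to memoryless noise, as used in [11]. Easo, Severo and Tassion [8] relate the number of minimal cutsets to percolation, and our counting step is in that spirit. We also use Mader's theorem on disjoint paths [14, 5].

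Section 2 states the problem. Section 3 treats the pointwise oracle and compares HRM with $HS^2$. Section 4 treats pairwise oracles. The longer proofs are in the supplementary material, Section 5.

## 2 Problem formulations

Let $G=(V,E)$ be a hypergraph on $n$ nodes, with repeated hyperedges allowed. The degree of a node is the number of hyperedges containing it. A *path* is a sequence $v_0,e_1,v_1,\dots,e_l,v_l$ with $l\ge0$, distinct hyperedges, and $v_{i-1},v_i\in e_i$. Paths are *disjoint* if they share no hyperedge. For $X\subseteq V$, let $\mathrm{cut}(X)$ be the set of hyperedges meeting both $X$ and $V\setminus X$. For $S\subseteq E$, let $\partial S=\bigcup_{e\in S}e$.

The unknown labeling is $f:V\to[k]$, where $k\ge2$. Its *cut set* $C$ consists of the hyperedges on which $f$ is not constant. Its *components* are the connected components of $G-C$. It is *$\beta$-balanced* if every component has at least $\beta n$ nodes. A *witness set* is a set of nodes meeting every component.

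The pointwise oracle returns $f(v)$. The pairwise oracle reports whether $f(u)=f(v)$. Its noisy version [15, 4] errs on each pair independently with probability $p<1/2$, and gives the same answer if a pair is repeated.

$S^2$ and $HS^2$ obtain a witness set by random sampling and spend their other queries on the following task.

**Definition 2.1 (Search problem).** The input is $G$ and a set $W$ of *seeds* with their labels. The output must be a subset of $C$ whose removal disconnects every two differently labeled seeds.

If $W$ is a witness set, the only correct output is $C$. Indeed, a cut hyperedge left in place joins two differently labeled components, and both contain seeds. Knowing $C$ then determines $f$.

**Definition 2.2 (Optimal query complexity).** Fix $G$. A randomized algorithm with a pointwise oracle is *valid* if, for every $f$ and $W$, it solves the search problem with probability at least $2/3$. Let $\mathrm{OPT}(K)$ be the infimum, over valid algorithms, of the largest expected number of queries on an input with $|C|\le K$. Define $\mathrm{OPT}_\partial(K)$ in the same way with $|\partial C|\le K$.

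The algorithms in this definition may be tailored to $G$ and $K$ and may use unlimited computation.

## 3 HRM with a pointwise oracle

The core of HRM is Algorithm 1. It keeps the set $L$ of labeled nodes and the set $D$ of cut hyperedges found so far. It separates one class at a time from the others.

**Algorithm 1: SEARCH$(G,W)$**

Set $L\leftarrow W$, $D\leftarrow\emptyset$, $t\leftarrow0$. Every queried node is added to $L$. Repeat:

1. Add to $D$ every hyperedge containing two nodes of $L$ with different labels.
2. If no path of $G-D$ joins differently labeled nodes of $L$, return $D$.
3. Choose a class $c$ such that $G-D$ has a path from $A=\{v\in L:f(v)=c\}$ to $B=L\setminus A$. Keep the previous class if it still qualifies.
4. Find a maximum family $P_1,\dots,P_\lambda$ of disjoint $A$–$B$ paths in $G-D$.
5. If $|D|+\lambda>t$, let $t$ be the least power of two with $t\ge|D|+\lambda$, and set $a\leftarrow200$, $\rho\leftarrow0$. Otherwise, if $\rho\ge at$, set $a\leftarrow2a$, $\rho\leftarrow0$.
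6. Set $(A^*,B^*)\leftarrow\mathrm{VOTE}(G-D,A,B,a)$.
7. *Pair step.* If a hyperedge $e$ of $G-D$ meets both $A^*$ and $B^*$, query some $u\in e\cap A^*$ and some $v\in e\cap B^*$, possibly equal.
8. *Batch step.* Otherwise, query one node outside $A^*\cup B^*$ on each $P_j$, and set $\rho\leftarrow\rho+\lambda$.

Given hyperedge weights $w$, a *minimizer* is a set $X$ with $A\subseteq X\subseteq V\setminus B$ whose cut in $G-D$ has least weight. The cut function is submodular, so there is a smallest minimizer $X^-$ and a largest minimizer $X^+$. These sets and the paths in line 4 can be computed by maximum flow [12]. Throughout, $\gamma=1/1000$, and $\delta$ is the permitted failure probability.

**Algorithm 2: VOTE$(G-D,A,B,a)$**

1. Perform $\lceil\gamma^{-2}\ln(2n/\delta)\rceil$ independent trials. In each trial, draw independent $\xi_e\in\{0,\dots,a\}$ with $\Pr(\xi_e\ge j)=2^{-j}$ for $0\le j\le a$. Compute $X^-$ and $X^+$ for the weights $w_e=1001a-\xi_e$.
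2. Let $A^*$ consist of the nodes lying in $X^-$ in at least a $2\gamma$ fraction of the trials.
3. Let $B^*$ consist of the nodes lying outside $X^+$ in at least a $2\gamma$ fraction of the trials. Return $(A^*,B^*)$.

To obtain a bound in terms of $|\partial C|$, we also use the *neighborhood hypergraph* $H$. It has one hyperedge $N(v)=\bigcup_{e\ni v}e$ for each non-isolated node $v$. When SEARCH runs on $H$, it additionally queries $v$ whenever $N(v)$ enters $D$, repeating line 1 until nothing changes. At the end it outputs the hyperedges of $G$ that contain two differently labeled nodes of $L$.

**HRM-point** alternates queries between a run on $G$ and a run on $H$, and stops when either run stops. Its query complexity is governed by the following parameter.

**Definition 3.1 (Separator entropy).** Let $A,B\subseteq V$ be disjoint and possibly empty. An *$(A,B)$-separator* is a set of hyperedges meeting every $A$–$B$ path. It is *minimal* if no proper subset is a separator. Put
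$$\Lambda(K)=\max_{A,B}\ \log_2\#\{\text{minimal }(A,B)\text{-separators }S\text{ with }|S|\le K\}.$$
Define $\Lambda_\partial(K)$ in the same way with $|\partial S|\le K$.

**Theorem 3.2.** There is an absolute constant $c_0$ with the following property. For every $G$, $k$, $f$, $W$ and $\delta\in(0,1)$, HRM-point solves the search problem in time polynomial in the size of $G$ and $\log(1/\delta)$. Its output is always correct. With probability at least $1-\delta$, its number of queries satisfies
$$Q\le c_0\min\big\{\,|C|+\Lambda(3|C|),\ \ |\partial C|+\Lambda_\partial(3|\partial C|)\,\big\}.\tag{1}$$

The algorithm is not given any of the quantities in (1).

The proof has two parts. A pair step either finds a cut hyperedge or raises the expected minimum cut weight by a constant. Since that weight is $O(at)$, pair steps cost $O(a)$ queries per cut hyperedge. A batch step occurs only when the perturbation almost always leaves ties. We show that most hyperedges involved in these ties have $\xi_e=a$, an event of probability $2^{-a}$. This can happen repeatedly only if $G$ has many minimal separators. Thus $a$ grows only when $\Lambda$ is large.

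The next statement gives lower bounds on the same hypergraph.

**Proposition 3.3.**

1. For every hypergraph and every $K$, we have $\Lambda(K)\le3\,\mathrm{OPT}(K)+2$ and $\Lambda_\partial(K)\le3\,\mathrm{OPT}_\partial(K)+2$.
2. If $G$ is a graph and $W$ is a witness set for $f$, then $|\partial C|\le|W|+3\,\mathrm{OPT}_\partial(|\partial C|)$.
3. If $G$ has maximum degree $\Delta$ and $W$ is a witness set for $f$, then $|C|\le\Delta\,(|W|+3\,\mathrm{OPT}(|C|))$.

Substituting into (1) gives the optimality of HRM.

**Corollary 3.4.** With probability at least $1-\delta$, HRM-point uses $O(|C|+\mathrm{OPT}(3|C|))$ queries. If $W$ is a witness set, the total number of labels also satisfies
$$|W|+Q=\begin{cases}O\big(|W|+\mathrm{OPT}_\partial(3|\partial C|)\big)&\text{on every graph,}\\[2pt] O\big(\Delta\,(|W|+\mathrm{OPT}(3|C|))\big)&\text{on every hypergraph of maximum degree }\Delta.\end{cases}$$

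Random sampling supplies the seeds in the setting of [4, 6].

**Corollary 3.5.** If $f$ is $\beta$-balanced, then with probability at least $1-\delta$ the cut set is recovered within
$$\mathcal Q^*(\delta)=\Big\lceil\tfrac1\beta\ln\tfrac{2}{\beta\delta}\Big\rceil+c_0\min\big\{|C|+\Lambda(3|C|),\ |\partial C|+\Lambda_\partial(3|\partial C|)\big\}$$
pointwise queries.

*Proof.* Spend the first term on independent uniform seeds. There are at most $1/\beta$ components, and each is missed with probability at most $\beta\delta/2$. Now apply Theorem 3.2 with $\delta/2$. ∎

**Remark 3.1.** The optimality statement has limits. The benchmark concerns cuts up to three times as large as the true one. It is a worst case over seeds and labelings on the given hypergraph, so particular labelings may be easier. Alternating HRM with $HS^2$ retains the guarantees of both within a factor of two. For hypergraphs of unbounded degree we do not claim that the additive term is necessary. The constants are large and have not been optimized.

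### 3.1 Comparison with $HS^2$

Bisecting a long path costs logarithmically many queries, even when few places on that path can belong to a small cut. This makes shortest-path bisection suboptimal already on graphs, where $HS^2$ coincides with $S^2$.

**Proposition 3.6.** For infinitely many $n$ there is a graph of maximum degree four, a labeling with two components of equal size and $|C|=\Theta(n^{1/4})$, and a witness set of two seeds, such that:

1. $S^2$ and $HS^2$ use $\Omega(|C|\log n)$ queries, however they break ties.
2. $\Lambda(3|C|)=O(|C|)$. Hence HRM-point uses $O(|C|)$ queries on every labeling of this graph with at most $|C|$ cut edges.

This answers the question of [6] negatively for $S^2$ itself, if near optimal means within a constant factor. Corollary 3.4 supplies an efficient algorithm with such a guarantee.

## 4 HRM with pairwise oracle

The reductions of [4] use the pointwise algorithm only through its label requests, so they apply to HRM as well.

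### 4.1 Noiseless case

Keep one representative of each class seen so far, and label a new node by comparing it with the representatives.

**Corollary 4.1.** If $f$ is $\beta$-balanced, then $k\mathcal Q^*(\delta)$ noiseless pairwise queries recover $C$ with probability at least $1-\delta$.

Conversely, two pointwise queries simulate a pairwise query. For fixed $k$, Corollary 3.4 therefore also holds for the noiseless pairwise oracle.

### 4.2 Noisy case

As in [4], we first classify a small random sample and then use it as a reference. We do not claim that the resulting logarithmic overhead is optimal.

**Corollary 4.2.** Fix known constants $\beta>0$ and $p<1/2$, and let $f$ be $\beta$-balanced. Given a budget $\mathcal Q\ge\mathcal Q^*(\delta/2)$, put $r=\lceil c_1\ln(\mathcal Q/\delta)\rceil$, where $c_1=c_1(\beta,p)$ is sufficiently large. If $n\ge r$, then $r^2+r\mathcal Q$ noisy pairwise queries recover $C$ with probability at least $1-\delta$.

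*Proof.* Draw $r$ distinct nodes uniformly and compare all pairs. Except with probability $e^{-\Omega(r)}$, every nonempty class contains at least $\beta r/2$ of them.

For sampled $u$ and $v$, consider the fraction of other sampled nodes on which their answers differ. Its mean is $2p(1-p)$ if $f(u)=f(v)$, and is larger by at least $(1-2p)^2\beta/2$ otherwise. By Hoeffding's inequality, thresholding classifies the sample correctly except with probability $r^2e^{-\Omega(r)}$.

Now simulate the algorithm of Corollary 3.5. Compare each requested node outside the sample with the whole sample, and assign it to the class in which a majority answers "same". These pairs are new, so each assignment fails with probability $e^{-\Omega(r)}$. A union bound over $\mathcal Q$ requests finishes the proof. ∎

## References

[1] P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour, H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. COCOON, 2007.

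[2] A. Blum, J. Lafferty, M. Rwebangira, R. Reddy. Semi-supervised learning using randomized mincuts. ICML, 2004.

[3] N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Active learning on trees and graphs. COLT, 2010.

[4] I Chien, H. Zhou, P. Li. $HS^2$: Active learning over hypergraphs. arXiv:1811.11549, 2018.

[5] M. Chudnovsky, J. Geelen, B. Gerards, L. Goddyn, M. Lohman, P. Seymour. Packing non-zero $A$-paths in group-labelled graphs. Combinatorica, 2006.

[6] G. Dasarathy, R. Nowak, X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. COLT, 2015.

[7] M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum. The relative complexity of approximate counting problems. Algorithmica, 2004.

[8] P. Easo, F. Severo, V. Tassion. Counting minimal cutsets and $p_c<1$. arXiv preprint, 2024.

[9] A. Guillory, J. Bilmes. Active semi-supervised learning using submodular functions. UAI, 2011.

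[10] J. John, S. Meierhans, M. Probst Gutenberg. An approximation algorithm for graph label selection. ICML, 2026.

[11] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.

[12] E. Lawler. Cutsets and partitions of hypergraphs. Networks, 1973.

[13] J. Liu, Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[14] W. Mader. Über die Maximalzahl kreuzungsfreier $H$-Wege. Archiv der Mathematik, 1978.

[15] A. Mazumdar, B. Saha. Clustering with noisy queries. NeurIPS, 2017.

[16] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[17] R. Nowak. The geometry of generalized binary search. IEEE Trans. Inf. Theory, 2011.

[18] J. S. Provan, M. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. SIAM J. Comput., 1983.

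[19] H. S. Seung, M. Opper, H. Sompolinsky. Query by committee. COLT, 1992.

## 5 Supplementary material

We use the following fact repeatedly. Let $S$ be a minimal $(A,B)$-separator, and let $X_S$ be the set of nodes reachable from $A$ in $G-S$. Then
$$\mathrm{cut}(X_S)=S,\tag{2}$$
because $\mathrm{cut}(X_S)$ is a separator contained in $S$.

### 5.1 Proof of Theorem 3.2

We first analyze SEARCH on $G$. The analysis remains valid if extra nodes are labeled in line 1, which we will need for the run on $H$. Write $K=|C|$. If $K=0$, no query is made, so assume $K\ge1$.

#### 5.1.1 Correctness and the cost of a stage

We always have $A\subseteq A^*\setminus B^*$ and $B\subseteq B^*\setminus A^*$. In a pair step, at least one of $u,v$ is therefore unlabeled, since otherwise $e$ would be in $D$.

In a batch step, consider the first node of $P_j$ that lies in $B^*$. Its predecessor is not in $B^*$. It is not in $A^*$ either, since no pair step is available. So the batch step is well defined, and it queries only unlabeled nodes.

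Hence VOTE is called at most $n$ times, and the running time is polynomial. The output is correct by lines 1 and 2. Each $P_j$ contains a hyperedge of $C\setminus D$, so in every iteration
$$|D|+\lambda\le K.\tag{3}$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all frequencies computed by VOTE are within $\gamma$ of their expectations. **Fix an execution in which this holds.** From now on, probabilities refer to a fresh draw of the weights. In every iteration,
$$\Pr(u\in X^-)\ge\gamma\ \ (u\in A^*),\qquad\Pr(v\notin X^+)\ge\gamma\ \ (v\in B^*),\tag{4}$$
$$\Pr(z\notin X^+\setminus X^-)\le6\gamma\ \ (z\notin A^*\cup B^*).\tag{5}$$

A *stage* $(t,a)$ is a maximal sequence of iterations in which line 6 is executed with those values of $t$ and $a$. A stage is *exhausted* if it ends because $a$ is doubled.

**Lemma 5.1.** The pair and batch steps of stage $(t,a)$ use $O(at)$ queries.

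*Proof.* Before each batch step we have $\rho<at$ and $\lambda\le t$. So the batch steps use at most $at+t$ queries.

Let $\Phi$ be the expected cut weight of a minimizer in $G-D$. By Menger's theorem, $0\le\Phi\le1001a\lambda$. Labeling nodes cannot decrease $\Phi$. Adding one hyperedge to $D$ decreases it by at most $1001a$. The class $c$ changes only when $\Phi$ has reached zero, so this cannot decrease it either.

Consider a pair step. If $f(u)\ne c$, then every previous minimizer becomes infeasible on the event $u\in X^-$. The weights are integers, so (4) shows that $\Phi$ increases by at least $\gamma$. The same holds if $f(v)=c$. In the remaining case $f(u)=c\ne f(v)$, and $e$ enters $D$.

Evaluate $D$ and $\lambda$ at the last iteration of the stage. The earlier pair steps include at most $1001a(\lambda+|D|)/\gamma$ of the first two kinds and at most $|D|$ of the last kind. Since $|D|+\lambda\le t$, the lemma follows. ∎

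#### 5.1.2 Ties among minimizers

Let $F=\{e:\xi_e=a\}$. Each hyperedge belongs to $F$ independently with probability $2^{-a}$.

**Lemma 5.2.** At a batch step, put
$$U=X^+\setminus X^-,\qquad S^\pm=\mathrm{cut}(X^\pm)\setminus D,\qquad S=S^-\cup S^+.$$
Then $U$ contains no previously labeled node, $\mathrm{cut}(U)\subseteq D\cup S$, and
$$|S|\le2(1+\gamma)\lambda,\qquad\mathbb E\,|S\setminus F|\le16\gamma\lambda.$$

*Proof.* The first two claims follow from $A\subseteq X^-\subseteq X^+\subseteq V\setminus B$. Some feasible set cuts exactly $\lambda$ hyperedges of $G-D$, and all weights lie in $[1000a,1001a]$. Thus $|S^\pm|\le(1+\gamma)\lambda$, which bounds $|S|$.

Let $z_j$ be the node chosen on $P_j$, and let $Y$ count the indices with $z_j\notin U$. Every $P_j$ contains a hyperedge of $S$. If $z_j\in U$, it contains two: one of $S^-$ before $z_j$ and one of $S^+$ after it. Hence $|S|\ge2\lambda-Y$, and
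$$|S^-\cap S^+|=|S^-|+|S^+|-|S|\le2\gamma\lambda+Y.$$
By (5),
$$\mathbb E\,|S^-\cap S^+|\le8\gamma\lambda.\tag{6}$$

Call $e\notin D$ *ambiguous* if some minimizers cut it and others do not. Fix all weights except $w_e$. The best weight among sets that cut $e$ is strictly decreasing in $\xi_e$. The best weight among the other sets does not depend on $\xi_e$. So there is at most one value $j$ of $\xi_e$ at which $e$ is ambiguous, and for $\xi_e>j$ every minimizer cuts $e$.

If $j<a$, then $\Pr(\xi_e=j)=\Pr(\xi_e>j)$. Averaging over the other weights gives
$$\Pr(e\text{ is ambiguous and }e\notin F)\le\Pr(e\in S^-\cap S^+).$$
Every hyperedge of $S$ is ambiguous or lies in $S^-\cap S^+$. Summing over $e$ and using (6) gives $\mathbb E|S\setminus F|\le16\gamma\lambda$. ∎

#### 5.1.3 An exhausted stage certifies entropy

Different batch steps may use the same hyperedges. We handle this with a standard consequence of Mader's theorem.

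**Theorem 5.3 ([14]; see also [5]).** Let $Z_1,\dots,Z_s$ be disjoint vertex sets in a graph, and let $q\ge1$. Either there are $q$ vertex-disjoint paths, each joining two different sets $Z_i$, or at most $2q-2$ vertices meet all such paths.

The same alternative holds in a hypergraph, with disjoint paths and a set of at most $2q-2$ hyperedges. To see this, form a graph with one vertex per hyperedge and $2q-1$ copies of each node of $\bigcup_iZ_i$. Join intersecting hyperedges, and join each copy to the hyperedges containing its node. Vertex-disjoint paths in this graph give disjoint paths in the hypergraph. A set of at most $2q-2$ vertices misses a copy of every node, so if it meets all the paths, its hyperedges alone do.

**Lemma 5.4.** If stage $(t,a)$ is exhausted, then
$$\Lambda(3K)\ge\frac{a}{40}\,R_0,\qquad\text{where }R_0=\min\Big\{\frac K3,\frac{at}2\Big\}.$$

*Proof.* **Step 1: choose a window of batch steps.** Call $\lambda$ the *width* of a batch step. The widths in the stage sum to at least $at$. Divide the batch steps into consecutive windows, closing a window as soon as its total width reaches $R_0$. The closed windows have total width at least $at/2$.

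Throughout the stage, $|D|\le t$. So there is a closed window, of total width $R$, during which $D$ gains at most $2R/a\le R/100$ hyperedges.

Index its batch steps by $1,\dots,s$. Let $L_i,D_i,\lambda_i$ be the values just before step $i$, and let $Z_i$ be the set of nodes queried in that step. Then $Z_i\cap L_i=\emptyset$, and $Z_{i'}\subseteq L_i$ for $i'<i$. Also,
$$|D_s\setminus D_1|\le R/100,\qquad R_0\le R<R_0+\lambda_s.\tag{7}$$

Draw a single weight vector on $E$ and use it for all $s$ steps. Let $U_i,S_i$ be the resulting sets of Lemma 5.2, and put $S=\bigcup_iS_i$. By that lemma, (3) and (7),
$$|S|\le3R,\qquad|D_s|+|S|\le2.002\,(|D_s|+\lambda_s+R_0)\le3K,\tag{8}$$
$$\sum_i\mathbb E\,|S_i\setminus F|\le16\gamma R.\tag{9}$$

**Step 2: find disjoint paths.** Call a path *split* if some $U_i$ contains exactly one of its two ends. We construct a family $\mathcal P$ of at most $R$ disjoint paths in $G-D_1$, not depending on the weights, such that
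$$\mathbb E\,\#\{P\in\mathcal P:P\text{ is split}\}\ge R/5.\tag{10}$$
Apply Theorem 5.3 in $G-D_1$ to $Z_1,\dots,Z_s$ with $q=\lceil R/4\rceil$.

Suppose first that it gives $q$ paths. A path from $z\in Z_i$ to $z'\in Z_{i'}$ with $i'<i$ is split whenever $z\in U_i$, because $z'\in L_i$. By (5), the expected number of split paths is at least $(1-6\gamma)R/4$. This gives (10).

Otherwise, a set $T$ of at most $R/2$ hyperedges meets all paths of $G-D_1$ between different sets $Z_i$. For each of the $R$ paths used by the batch steps, start at its queried node and follow it towards its end in $B$. Stop just before the first hyperedge of $T$, if there is one, and say that this hyperedge *blocks* the path. Let $\mathcal P$ consist of the resulting $R$ subpaths, which may have length zero.

Subpaths from the same step are disjoint by line 4. Subpaths from different steps are disjoint by the choice of $T$.

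An unblocked subpath from step $i$ runs from some $z\in Z_i$ to $L_i$. It is split whenever $z\in U_i$.

The subpaths blocked by a given $h\in T$ come from distinct steps. Group them into pairs, leaving at most one over for each $h$. The number of unblocked subpaths plus the number of pairs is then at least $(R-|T|)/2\ge R/4$.

Consider a pair blocked by $h$, starting at $z\in Z_i$ and $z'\in Z_{i'}$ with $i'<i$. We have $z'\notin U_i$. We also have $h\notin D_i$, since $h$ lies on a path of step $i$. If $h\notin S_i$, then $U_i$ does not cut $h$, so the two subpaths end on the same side of $U_i$. If in addition $z\in U_i$, one of them is split.

Different pairs have different values of $(i,h)$. By (9), the expected number of pairs with $h\in S_i\setminus F$ is at most $16\gamma R$. The expected number with $h\in F$ is at most $2^{-a}R$. The expected number of split paths is therefore at least
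$$(1-6\gamma)\frac R4-16\gamma R-2^{-a}R\ge\frac R5.$$
This proves (10).

**Step 3: construct a minimal separator with many hyperedges in $F$.** Fix the weights. For $I\subseteq[s]$, let $X_I$ be the set of nodes that lie in $U_i$ for an odd number of indices $i\in I$. If $I$ is uniformly random, a split path has exactly one end in $X_I$ with probability $1/2$. Choose $I$ so that this holds for at least half of the split paths.

Let $V_0$ be the set of ends of the paths in $\mathcal P$. It has at most $2R$ nodes and does not depend on the weights. The set $\mathrm{cut}(X_I)$ is contained in $D_s\cup S$, and it separates $V_0\cap X_I$ from $V_0\setminus X_I$ in $G$. Choose a minimal separator $M\subseteq\mathrm{cut}(X_I)$ for these two sets.

The set $M$ meets at least half of the split paths. These paths are disjoint and avoid $D_1$. Discarding the hyperedges in $D_s\setminus D_1$ and in $S\setminus F$, and using (7), (9) and (10), we obtain
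$$\mathbb E\,|(M\setminus D_s)\cap F|\ge\frac R{10}-\frac R{100}-16\gamma R\ge\frac R{20}.\tag{11}$$

**Step 4: count.** Let $\mathcal M$ be the family of all $M'$ that are minimal separators for some bipartition of $V_0$ and satisfy $|M'|\le3K$ and $|M'\setminus D_s|\le3R$. This family does not depend on the weights, and by (8) it always contains $M$. Moreover,
$$|\mathcal M|\le2^{2R+\Lambda(3K)}.$$
For fixed $M'\in\mathcal M$, independence gives
$$\mathbb E\,2^{a|(M'\setminus D_s)\cap F|}\le(1+2^{-a}2^a)^{3R}=2^{3R}.$$
By (11) and Jensen's inequality,
$$2^{aR/20}\le\mathbb E\,2^{a|(M\setminus D_s)\cap F|}\le\sum_{M'\in\mathcal M}\mathbb E\,2^{a|(M'\setminus D_s)\cap F|}\le2^{5R+\Lambda(3K)}.$$
Since $a\ge200$, we conclude that $\Lambda(3K)\ge(a/20-5)R\ge aR_0/40$. ∎

#### 5.1.4 Summing over stages

Write $\Lambda=\Lambda(3K)$, and let $a_t$ be the last value of $a$ used with a given $t$. By Lemma 5.1, all stages with this $t$ together cost $O(a_tt)$ queries.

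If $a_t>200$, then stage $(t,a)$ with $a=a_t/2$ was exhausted. Lemma 5.4 gives either $a\le120\Lambda/K$ or $a^2t\le80\Lambda$. In all cases,
$$a_tt\le200t+\frac{240\Lambda t}{K}+2\sqrt{80\Lambda t}.$$
By (3), the values of $t$ are distinct powers of two below $2K$. The total number of queries is thus
$$O\big(K+\Lambda+\sqrt{\Lambda K}\big)=O(K+\Lambda).$$
This is the first bound in (1).

#### 5.1.5 The bound in terms of the boundary

A labeling is nonconstant on $N(v)$ exactly when $v$ lies in one of its cut hyperedges. So the cut set of $f$ in $H$ has size $|\partial C|$, and the extra queries in line 1 number at most $|\partial C|$. The run on $H$ therefore uses $O(|\partial C|+\Lambda^H(3|\partial C|))$ queries, where $\Lambda^H$ is the separator entropy of $H$.

We check that its output $C'$ is correct. Clearly $C'\subseteq C$. Suppose $G-C'$ has a path between differently labeled nodes of $L$, and take a shortest one. It has at least one internal node, and all its internal nodes are unlabeled. Their neighborhoods have therefore not entered $D$. These neighborhoods connect the two ends in $H-D$, contradicting termination.

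It remains to show that $\Lambda^H(b)\le\Lambda_\partial(b)$ for every $b$. Let $\{N(v):v\in Y\}$ be a minimal $(A,B)$-separator of $H$. By (2), it is the cut in $H$ of some $X$ with $A\subseteq X\subseteq V\setminus B$. Thus $\partial(\mathrm{cut}(X))=Y$ in $G$.

Choose a minimal $(A,B)$-separator $M\subseteq\mathrm{cut}(X)$ of $G$, so that $\partial M\subseteq Y$. By (2), the cut of $X_M$ in $H$ is $\{N(v):v\in\partial M\}$. This is a separator of $H$, so minimality gives $\partial M=Y$. The map $Y\mapsto M$ is therefore injective, with $|\partial M|=|Y|$, as required.

Finally, give each of the two runs failure probability $\delta/2$. Alternating them costs at most twice the smaller query count, plus one. This proves Theorem 3.2. ∎

### 5.2 Proof of Proposition 3.3

For part 1, fix $(A,B)$ attaining the maximum in Definition 3.1, and take $W=A\cup B$. For each counted separator $S$, give label 1 to $X_S$ and label 2 to all other nodes. These inputs have identical seeds and seed labels. By (2) the cut set is $S$, and by minimality $S$ is the only correct output.

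Suppose a valid algorithm uses at most $Q$ queries in expectation on each of these inputs. By Markov's inequality, on each input it succeeds within $3Q$ queries with probability at least $1/3$. Once its random choices are fixed, it can do so on at most $2^{3Q}$ inputs, since the answers are binary. Hence $2^{\Lambda(K)}\le3\cdot2^{3Q}$. The proof for $\Lambda_\partial$ is identical.

For parts 2 and 3, let $W$ be a witness set for $f$, so that the only correct output is $C$. Suppose relabeling a set $Y\subseteq V\setminus W$ yields a labeling $f'$ that is constant on some hyperedge of $C$. The event that a valid algorithm outputs $C$ without querying $Y$ has the same probability under $f$ and $f'$. Under $f'$ this event is an error, so its probability is at most $1/3$. Under $f$ the algorithm outputs $C$ with probability at least $2/3$. It therefore queries $Y$ with probability at least $1/3$.

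In a graph, we may take $Y=\{v\}$ for each $v\in\partial C\setminus W$. Summing over $v$ gives part 2.

In a hypergraph, we may take $Y=e$ for each cut hyperedge $e$ that contains no seed. There are at least $|C|-\Delta|W|$ of these, and each query meets at most $\Delta$ of them. This gives part 3. ∎

**Remark 5.1.** In a connected graph with $W\ne\emptyset$, the seeds in part 1 form a witness set. Indeed, every edge of a minimal separator is the only separator edge on some $A$–$B$ path, so both of its ends remain connected to seeds. On such graphs, part 1 therefore holds even for algorithms that are promised a witness set and the size bound.

### 5.3 Proof of Proposition 3.6

Take $b\ge8$ and two copies, called sheets, of the square grid on $\{0,\dots,b^2\}^2$. For $i=1,\dots,b$, join the two copies of $(ib,0)$ by an edge, called a bridge. Label each node by its sheet, and take the two copies of $(0,0)$ as seeds. The maximum degree is four, $|C|=b$, and $n=2(b^2+1)^2$.

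#### 5.3.1 The cost of shortest-path bisection

For an undiscovered bridge $e$, let $\ell_e$ be the least length of a path between differently labeled nodes that uses $e$ as its only bridge. Initially $\ell_e>b$, and $e$ is discovered when $\ell_e=1$.

Suppose the algorithm queries the midpoint $x$ of a shortest path $P$ of length $\ell$, and this reduces $\ell_e$ to some $\ell'_e<b/2$. The path realizing $\ell'_e$ starts at $x$. One end of $P$ has the same label as $x$, so the minimality of $\ell$ gives $\ell\le\lceil\ell/2\rceil+\ell'_e$. That is, $\ell'_e\ge\lfloor\ell/2\rfloor$.

It follows that $P$ stays within distance $2\ell'_e<b$ of $e$. So $e$ is the only bridge of $P$, and $\ell=\ell_e$. Thus every reduction of $\ell_e$ to a value below $b/2$ at most halves $\ell_e+1$. The query can also be charged to $e$ alone. Each bridge receives at least $\log_2b-2$ charges, so the total is $\Omega(b\log n)$.

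#### 5.3.2 The separator entropy

A *bond* of a sheet is a cut whose two sides are connected. We first show that at most $2^{O(l)}$ bonds with $l$ edges separate two given nodes $u,v$.

A bond is a cycle in the planar dual. Its edges can therefore be listed so that consecutive ones share a unit square. Hence at most $2^{O(l)}$ bonds of size $l$ contain a given edge. It suffices to find $O(l^2)$ edges that meet every bond in question.

If $l>b^2$, take all edges of the sheet. Otherwise some row contains no edge of the bond, and one of the two nodes, say $u$, is on the other side from that row. Every column meeting the side of $u$ contains an edge of the bond, so that side meets at most $l$ columns. The row of $u$ thus contains an edge of the bond within distance $l$ of $u$. This proves the claim.

Next, mark some nodes of one sheet by 0 or 1, and let $S$ be a minimal separator of the marks with at most $3b$ edges. By (2), $S$ is a cut, and hence a disjoint union of bonds. List these bonds as follows.

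The union $S'$ of the bonds already listed is a cut. If $S'\ne S$, minimality implies that some pair of marked nodes is misplaced by $S'$: either their marks differ and they are on the same side, or their marks agree and they are on opposite sides. Take the first such pair in a fixed order. An unlisted bond separates it, and we list that bond next.

There are at most $2^{3b}$ possible sequences of bond sizes. A bond of size $l$ has $2^{O(l)}$ possibilities given the earlier ones. So there are $2^{O(b)}$ possibilities for $S$.

Finally, let $S$ be a minimal $(A,B)$-separator of the whole graph with $|S|\le3b$. Mark $A\cup B$ and the ends of all bridges according to membership in $X_S$. There are at most $2^{2b}$ such markings, and each determines which bridges lie in $S$. The part of $S$ within a sheet is a minimal separator of the marks there, since any subset separating those marks could replace it. Therefore $\Lambda(3b)=O(b)$. ∎
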